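\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Best Arm Identification with Limited Precision\\ Sampling and Hidden Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best arm identification in a boxed bandit that does not disclose which arm was pulled. Selecting one of $M$ boxes pulls one of $K$ Gaussian arms at random, and only the reward is returned. When the arm is disclosed, an $\eps$-optimal arm costs order $\eps^{-2}$ selections, whether or not the arm selection probabilities are known. We determine what replaces the exponent $2$ when the arm is hidden. With $M<K$ known boxes, the smallest exponent over all designs is exactly $4\lceil K/M\rceil-2$. Almost every design has exponent at most $2\lceil(2K-1)/M\rceil$, and this value is attained on a set of positive measure. Probabilities that are known only approximately are more costly still. For any number of boxes and any positive uncertainty the exponent is at least $2K-2$, with equality near designs of rank $K$. Near such designs, the usual sum of inverse squared gaps is replaced by their product. One algorithm, which does not know the gaps, is optimal on every instance up to a constant and an iterated logarithm.
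\end{abstract}

\section{Introduction}

In this paper, we ask how much imprecise sampling costs a learner who cannot see where its samples come from. In the boxed bandit of Reddy et al.~\cite{reddy}, the learner reaches $K$ arms through $M$ {\em boxes}, each of which is a probability distribution on the arms. It is told the arm that was drawn together with the reward. Their characterisation implies that imprecision then changes only a constant. As long as every arm is accessible, a smallest gap $\Delta$ costs order $\Delta^{-2}\log(1/\delta)$ selections at small error probability $\delta$, and knowledge of the box probabilities is asymptotically worthless. We keep their Gaussian model but withhold the identity of the arm. Both conclusions fail, and we find the exponents that take the place of $2$.

\subsection{Motivation}
Two of the applications proposed in \cite{reddy} lead to hidden arms. A testing facility may report a viral load without sequencing the strain. Each facility then returns a mixture over strains, and one would like to know how many facilities are needed and how well their local prevalences must be known. Likewise, a learner with a {\em trembling hand} \cite{karthik} need not notice that its hand has trembled. This is the situation when commands reach an actuator over a noisy channel without feedback \cite{karakas}.

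\subsection{Analytical Challenges}
With fewer boxes than arms, the mean rewards of the boxes do not determine the best arm. The learner must use higher moments, and resolving the $j$th moment at scale $\eps$ takes order $\eps^{-2j}$ samples. The problem is to find how many moments are needed.

For a single mixture this is a matter of polynomial interpolation. Treating overlapping boxes one at a time, however, requires $2K-1$ moments regardless of $M$. Counting equations and unknowns suggests that about $2K/M$ should do, but the count has two defects. First, the equations are dependent on special families. For instance, reflecting all the means about a point preserves every even moment about that point. Second, a count can at best show that the moments determine the means. A rate needs an inequality that survives when groups of arms merge at different speeds.

\subsection{Contributions}
Table~\ref{tab} summarises the results. We first reduce the stopping time on every instance to a distance between moments (Theorem~\ref{thm:alg}). For known boxes we then prove matching converse and achievability bounds, both for the best design and for the worst design outside a null set (Theorems~\ref{thm:conv} and~\ref{thm:ach}). The two exponents either coincide or differ by $2$. For example, almost every design has exponent $2$ when $M=K$, and exponent $6$ when $M=K-1$.

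The main technical result is a moment inequality for almost every matrix of probabilities. Its proof is an induction over clusters of arms, in which transcendence degree is used like entropy.

Finally, we show that an arbitrarily small uncertainty in the probabilities raises the exponent to at least $2K-2$, and that this is sharp (Theorem~\ref{thm:unc}).

\begin{table}[t]
\caption{Exponent $\gamma$ in the cost $\eps^{-\gamma}\log(1/\delta)$. The last three rows are new.}
\label{tab}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Arm & Box probabilities & $\gamma$\\
\midrule
seen & known or unknown \cite{reddy} & $2$\\
hidden & known, rank $K$ \cite{karakas} & $2$\\
hidden & known, $M<K$, best design & $4\lceil K/M\rceil-2$\\
hidden & known, $M<K$, worst off a null set & $2\lceil(2K-1)/M\rceil$\\
hidden & approximately known, rank $K$ & $2K-2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
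The pulled arm is observed in \cite{reddy} and in the mediator model of \cite{poiani}. The closest bandit work with hidden arms is that of Karakas et al.~\cite{karakas}. In their model without decoding, a known invertible matrix is inverted, and a singular matrix is an obstruction to identification. That obstruction applies when the mean of a box determines its law, as with Bernoulli rewards. We treat Gaussian rewards with matrices of deficient rank and with uncertain matrices.

In statistics, Heinrich and Kahn \cite{hk} found the minimax rate $n^{-1/(4K-2)}$ for one mixture of $K$ components. Wu and Yang \cite{wy} obtained it by the method of moments, and Doss et al.~\cite{doss} compared divergences between mixtures with moment distances. Theorem~\ref{thm:alg} and the partition case of Theorem~\ref{thm:ach} adapt the techniques of these three papers. At the other extreme, several mixtures with known weights of rank $K$ admit the parametric rate \cite{maiboroda}. We are not aware of earlier rates for overlapping mixtures with $1<M<K$. Antipodal arguments in moment problems go back to Hobby and Rice \cite{hobby}, and counting by transcendence degree is standard in the theory of algebraic matroids \cite{rosen}.

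\section{Formulation and Preliminaries}

There are $K\ge2$ arms with means $\mu\in[-1,1]^K$. The boxes are the rows of an $M\times K$ stochastic matrix $q$. Selecting box $m$ returns an independent reward with law
\[
\sum_{k=1}^K q_{m,k}\,\mathcal N(\mu_k,1),
\]
and nothing else. The learner knows a compact set $\cQ$ of stochastic matrices that contains $q$. An {\em instance} is a pair $\theta=(q,\mu)\in\cQ\times[-1,1]^K$. A policy selects boxes adaptively, stops at a time $\tau$, and outputs an arm $\hat a$.

Throughout, $0<\delta\le1/4$. Let $\Pi(\delta)$ consist of the policies that output a wrong arm with probability at most $\delta$ on every instance with a unique best arm. Call arm $k$ {\em $\eps$-optimal} if $\mu_k\ge\max_i\mu_i-\eps$. Let $N(\eps,\delta)$ be the infimum of $\sup_\theta\E_\theta[\tau]$ over the policies that output an $\eps$-optimal arm with probability at least $1-\delta$ on every instance.

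The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $K$, $M$ and $\cQ$. We write $\gamma(\cQ)\le a$ if
\[
N(\eps,\delta)\le C\eps^{-a}\log(1/\delta)
\]
for all small $\eps$ and all $\delta$. We write $\gamma(\cQ)\ge a$ for the reverse inequality with a constant $c$, and $\gamma(\cQ)=a$ if both hold. No logarithmic factors are suppressed. For known boxes, $\cQ=\{q\}$, we write $\gamma(q)$.

Functions act on vectors coordinatewise, so $\mu^j=(\mu_k^j)_k$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm that it induces. The {\em moment distance} between $\theta=(q,\mu)$ and $\theta'=(q',\lambda)$ is
\[
D(\theta,\theta')=\max_{1\le j\le 2K-1}\|q\mu^j-q'\lambda^j\|.
\]
If $\theta$ has a unique best arm, let $D^\star(\theta)$ be the infimum of $D(\theta,\theta')$ over those $\theta'$ in which some other arm is a best arm. Let $D_\eps$ be the infimum of $D(\theta,\theta')$ over all pairs such that some best arm of $\theta'$ is not $\eps$-optimal in $\theta$.

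\section{Moment Matching Based Algorithm}

Let $H_j$ be the $j$th monic Hermite polynomial for the standard normal law. A reward $X$ from box $m$ satisfies $\E H_j(X)=(q\mu^j)_m$, and $H_j(X)$ has bounded variance for $j\le2K-1$. Hence, for $u\le1$ and $\delta'\le1/4$, the median-of-means estimator uses $O(u^{-2}\log(1/\delta'))$ selections to estimate all these moments to within $u$, with probability at least $1-\delta'$. Algorithm~\ref{alg}, which we call {\em Boxed-Bandit Moment Matching} or BBMM, repeats this step with increasing accuracy.

\begin{algorithm}[t]
\caption{Boxed-Bandit Moment Matching}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cQ$, $\delta$
\FOR{$n=1,2,\ldots$}
\STATE From fresh samples, estimate $q\mu^j$ for $j\le2K-1$, with $u=2^{-n}$ and $\delta'=\delta/(2n^2)$.
\STATE Let $\Theta_n$ be the set of instances whose moments are all within $2^{-n}$ of the estimates.
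\IF{$\Theta_n\neq\emptyset$ and one arm $\hat a$ is the unique best arm of every instance in $\Theta_n$}
\RETURN $\hat a$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The following hold for every $\cQ$.
\begin{enumerate}
\item If $\theta$ has a unique best arm, every policy in $\Pi(\delta)$ satisfies $\E_\theta[\tau]\ge c\,D^\star(\theta)^{-2}\log(1/\delta)$.
\item BBMM belongs to $\Pi(\delta)$, and on such an instance
\[
\E_\theta[\tau]\le\frac{C}{D^\star(\theta)^2}\Big(\log\frac1\delta+\log\log\frac{8}{D^\star(\theta)}\Big).
\]
\item Let $\eps\le1$. If $\theta$ and $\theta'$ have no $\eps$-optimal arm in common, then
\[
\frac{c\log(1/\delta)}{D(\theta,\theta')^2}\le N(\eps,\delta)\le\frac{C\log(1/\delta)}{D_\eps^2}.
\]
\end{enumerate}
\end{theorem}

It remains to evaluate $D^\star$ and $D_\eps$. If $q$ is known and has rank $K$, first moments give $D\ge c\|\mu-\lambda\|$, and the exponent is $2$. The next two sections remove each of these two assumptions in turn.

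\section{Known Boxes}

In this section $\cQ=\{q\}$ and $1\le M<K$. We write $D(\mu,\lambda)$ for the moment distance, and set
\[
s=\Big\lceil\frac KM\Big\rceil\ge2,\qquad r=\Big\lceil\frac{2K-1}{M}\Big\rceil .
\]
Then $r=2s-1$ if the remainder of $K-1$ modulo $M$ is less than $M/2$, and $r=2s$ otherwise. Open sets and Lebesgue measure are taken within the set of stochastic matrices. The smallest gap of an instance is denoted by $\Delta$.

\subsection{Converse: Matching Moments in All Boxes}

\begin{theorem}\label{thm:conv}
The following lower bounds hold.
\begin{enumerate}
\item $\gamma(q)\ge4s-2$ for every $q$.
\item $\gamma(q)\ge2r$ for all $q$ in a non-empty open set.
\item For almost every $q$ and all small $\Delta>0$, there is an instance with smallest gap $\Delta$ on which every policy in $\Pi(\delta)$ has $\E[\tau]\ge c\,\Delta^{-(4s-2)}\log(1/\delta)$.
\end{enumerate}
\end{theorem}

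Part 1 compares $\mu$ with $-\mu$. The even moments agree automatically, and the Borsuk--Ulam theorem provides a $\mu$ whose first $s-1$ odd moments vanish in every box. Part 2 matches one more moment when the dimensions leave room for it.

\subsection{Achievability: Partitioned and Overlapping Boxes}

Call $q$ a {\em separated partition} if the supports of its rows partition the arms into groups of size at most $s$, and distinct subsets of a group have distinct probabilities. Probabilities proportional to $1,2,4,\ldots$ within each group have this property.

\begin{theorem}\label{thm:ach}
The following hold uniformly in $\mu,\lambda\in[-1,1]^K$.
\begin{enumerate}
\item If $q$ is a separated partition, then $D(\mu,\lambda)\ge c\|\mu-\lambda\|^{2s-1}$. Consequently $\gamma(q)\le4s-2$.
\item For almost every $q$,
\begin{equation}\label{eq:main}
D(\mu,\lambda)\ge c\,\|\mu-\lambda\|^{r}.
\end{equation}
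Consequently $\gamma(q)\le2r$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:conv} and~\ref{thm:ach} say that
\begin{align*}
\min_q\gamma(q)&=4\lceil K/M\rceil-2,\\
\operatorname*{ess\,sup}_q\gamma(q)&=2\lceil(2K-1)/M\rceil .
\end{align*}
Thus overlap never improves on the exponent of a separated partition, and boxes drawn at random are either as good or worse by at most $2$. A null set must be excluded, since two arms with identical columns cannot be told apart.

Inequality \eqref{eq:main} also gives $D^\star\ge c\Delta^r$. So BBMM finds the exact best arm in $O(\Delta^{-2r}(\log(1/\delta)+\log\log(8/\Delta)))$ expected selections. In the language of estimation, $n$ samples from each of the $M$ mixtures determine the labelled means at rate $n^{-1/(2r)}$. For $M=1$ this is the rate of \cite{hk}.

\section{Uncertain Boxes}

We now allow any $M$ and let $\cQ$ have interior. Say that $q$ is {\em $\eta$-interior}, with $\eta>0$, if $\cQ$ contains every matrix with unit row sums whose entries are within $\eta$ of those of $q$. Say that $\cQ$ is {\em stable} if each $q'\in\cQ$ has a left inverse $L$ with
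\[
\|L\|\le C,\qquad \|Lq-I\|\le1/3\quad\text{for all }q\in\cQ.
\]
A small enough neighbourhood of a matrix of rank $K$ is stable. So is the trembling hand class, in which $M=K$ and the learner knows only that $q_{k,k}\ge1-\eta_0$ for all $k$, where $0<\eta_0\le1/8$. Indeed, in that class $\|(q')^{-1}\|\le4/3$ and $\|q-q'\|\le1/4$. Both examples have interior points.

Label the arms so that $\mu_1\ge\cdots\ge\mu_K$, and let $\Delta_k=\mu_1-\mu_k$.

\begin{theorem}\label{thm:unc}
Let $V=\prod_{k=2}^K\Delta_k$.
\begin{enumerate}
\item Suppose that $q$ is $\eta$-interior and $\Delta_2>0$. If $K\ge3$, suppose also that $\Delta_3\ge16\Delta_2/\eta$ and that $\Delta_{k+1}\ge2\Delta_k$ for $3\le k<K$. Then $D^\star(q,\mu)\le CV$. Moreover, $\gamma(\cQ)\ge2K-2$ whenever $\cQ$ has an interior point.
\item If $\cQ$ is stable, then $D^\star(q,\mu)\ge cV$ on every instance with a unique best arm, and $\gamma(\cQ)\le2K-2$.
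\end{enumerate}
\end{theorem}

Under an unobserved trembling hand, BBMM therefore needs
\[
O\Big(\Big(\log\frac1\delta+\log\log\Big(8+\frac1V\Big)\Big)\prod_{k=2}^K\frac1{\Delta_k^2}\Big)
\]
selections in expectation. On the instances of part 1, no policy avoids the product. The exponent $2K-2$ holds for every $\eta_0\in(0,1/8]$, whereas $\eta_0=0$ is the classical bandit with exponent $2$.

\section{Concluding Remarks}

When the pulled arm is hidden, the number of boxes and the learner's knowledge of them both enter the exponent of the sample complexity. With known probabilities the exponent is about $4K/M$. With uncertain probabilities, no number of boxes brings it below $2K-2$.

Several questions remain. When $r=2s$, we place the exponent of a typical individual design only in the interval $[4s-2,4s]$. For uncertain boxes of rank less than $K$, we give only a lower bound. The constant in \eqref{eq:main} comes from compactness and is not explicit. Finally, the stopping test of BBMM is a non-convex feasibility problem, and we make no claim about its computational cost.

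\appendices

\section{Tools Used in the Proofs}

{\em Interpolation.} Let $|f|_n=\max_{i\le n}\sup_{[-1,1]}|f^{(i)}|$. Given nodes $z_1,\ldots,z_n\in[-1,1]$, with $n\le2K$ and repetitions allowed, let $\hat f$ be the Hermite interpolant of a smooth function $f$, of degree less than $n$. A divided difference of order $i$ is at most $|f|_i/i!$ in absolute value. Newton's formula therefore shows that the coefficients of $\hat f$ are $O(|f|_{n-1})$, and that on $[-1,1]$,
\begin{equation}\label{eq:rem}
|f(z)-\hat f(z)|\le|f|_n\prod_{i}|z-z_i|.
\end{equation}
Interpolating at the $2K$ means of two instances gives
\begin{equation}\label{eq:smooth}
\|qf(\mu)-q'f(\lambda)\|\le C\,|f|_{2K-1}\,D(\theta,\theta').
\end{equation}
This uses only that $q$ and $q'$ have the same row sums.

{\em Transcendence degree.} For finite collections $U,W$ of real numbers, let $h(U)$ be the transcendence degree of $\Q(U)$ over $\Q$. Put $h(U|W)=h(U,W)-h(W)$ and $I(U;W)=h(U)-h(U|W)$. Since $h$ is the rank function of a matroid, it obeys the basic rules for entropy: $h(U|W)\ge0$, the chain rule holds, and conditioning does not increase $h$. For a non-zero vector $y\in\R^n$, let $[y]$ be the collection of ratios of its coordinates, so that $h([y])\le n-1$.

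Call a real $M\times K$ matrix $q$ {\em generic} if $h(q)=MK$. Almost every stochastic matrix has positive entries and $h(q)=M(K-1)$. Multiplying its rows by positive numbers that are algebraically independent over $\Q(q)$ makes it generic, and changes $D$ by a bounded factor. We prove statements about almost every $q$ after this rescaling.

Let $q$ be generic, and let $q_S$ be its submatrix of columns $q_k$, $k\in S$. Suppose that $q_SA=0$, where $A$ has rank $\rho$ and entries in $\Q(U)$. Each row of $q_S$ then lies in a subspace of dimension $|S|-\rho$ defined over $\Q(U)$. Hence $h(q_S|U)\le M(|S|-\rho)$, that is,
\begin{equation}\label{eq:count}
I(U;q_S)\ge M\rho.
\end{equation}

\section{Proof of Theorem~\ref{thm:alg}}

{\em Lower bounds.} Fix $\theta,\theta'$ and a box $m$. Let $p,p'$ be the two densities of $X-b$, where $b=(q'\lambda)_m$. Let $\phi$ be the standard normal density. Jensen's inequality gives $p'\ge e^{-1/2}\phi$. Also $p-p'=\phi\sum_{j\ge1}a_jH_j/j!$, where
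\[
a_j=\big(q(\mu-b)^j-q'(\lambda-b)^j\big)_m .
\]
By \eqref{eq:smooth}, $|a_j|\le Cj^{2K}2^jD(\theta,\theta')$. Orthogonality of the $H_j$ now yields, as in \cite{wy},
\[
\mathrm{KL}(p\|p')\le\int\frac{(p-p')^2}{p'}\le e^{1/2}\sum_{j\ge1}\frac{a_j^2}{j!}\le CD(\theta,\theta')^2.
\]

We use the change-of-measure inequality \cite[Lemma 1]{kcg}. If an event determined at the stopping time has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta'$, then $\E_\theta[\tau]$ times the largest divergence of a box is at least $\log(1/(2.4\delta))$. We may assume that $\E_\theta[\tau]<\infty$.

For part 1, take the event that the output is the best arm of $\theta$. By continuity, the infimum defining $D^\star$ may be restricted to those $\theta'$ that have a unique best arm. For the lower bound in part 3, take the event that the output is $\eps$-optimal in $\theta$.

{\em Upper bounds.} If the estimates of round $n$ are accurate, then $\theta\in\Theta_n$, and the round cannot return a wrong arm. The error probability is thus at most $\sum_n\delta/(2n^2)\le\delta$.

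Let $n_0$ be the first $n$ with $2^{1-n}<D^\star(\theta)$. Every accurate round $n\ge n_0$ stops the algorithm, so round $n_0+i$ is reached with probability at most $8^{-i}$. Round $n$ costs $O(4^n\log(2n^2/\delta))$. The expected total is $O(4^{n_0}\log(2n_0^2/\delta))$, which proves part 2.

For part 3, estimate the moments once to within $D_\eps/3$, and output a best arm of any consistent instance $\theta'$. With probability at least $1-\delta$, such an instance exists and $D(\theta,\theta')<D_\eps$. The output is then $\eps$-optimal. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}

Say that $x,y\in\R^K$ {\em conflict} if no coordinate is maximal in both. Suppose that they conflict and that $qx^j=qy^j$ for all $j<n$. For a large constant $L$, the mean vectors $L\eps x$ and $L\eps y$ have no $\eps$-optimal arm in common, and their moment distance is $O(\eps^n)$. Theorem~\ref{thm:alg} then gives $\gamma(q)\ge2n$.

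{\em Proof of part 1:} The Borsuk--Ulam theorem states that a continuous odd map from the unit sphere of $\R^K$ to $\R^{K-1}$ has a zero. Since $M(s-1)\le K-1$, there is an $x\ne0$ with
\begin{equation}\label{eq:odd}
qx=qx^3=\cdots=qx^{2s-3}=0.
\end{equation}
As $q$ is stochastic and $qx=0$, the vector $x$ is not constant. Hence $x$ and $-x$ conflict. Their moments agree up to order $2s-2$, so $\gamma(q)\ge2(2s-1)$.

{\em Proof of part 2:} By part 1 we may assume that $r=2s$. Then $M\ge2$, and $p=2s-1$ satisfies $Mp\le2K-2$. We first construct a system of two boxes on arms $0,\ldots,p$. It consists of conflicting vectors $x,y$ with $x_0\ne y_0$, and non-negative rows $A,B$, with $A$ supported on arms $0,\ldots,s$, such that
\begin{equation}\label{eq:gadget}
A(x^j-y^j)=B(x^j-y^j)=0,\qquad1\le j\le p.
\end{equation}
We also require the Jacobian of these $2p$ equations in $(x,y)$ to have full row rank. Equivalently, polynomials $f,g$ of degree less than $p$ must both be zero if
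\begin{equation}\label{eq:dep}
A_kf(z)+B_kg(z)=0\quad\text{for all }k\text{ and }z\in\{x_k,y_k\}.
\end{equation}

For $s=2$, take
\begin{align*}
x&=(2,-1,-2,-3),& A&=(10,5,3,0),\\
y&=(1,-2,3,2),& B&=(5,10,0,3).
\end{align*}
These vectors conflict and satisfy \eqref{eq:gadget}. In \eqref{eq:dep}, arms $2$ and $3$ give $f(-2)=f(3)=0$ and $g(-3)=g(2)=0$. Arms $0$ and $1$ then give $f(2)=g(-2)=0$. Each polynomial has three roots, so $f=g=0$.

For $s\ge3$, choose $x_0,\ldots,x_s$ with distinct absolute values greater than $1$, and put $y_k=-x_k$ for these arms. All maximal minors of the $s\times(s+1)$ matrix $(x_k^{2i-1})$ are non-zero, so its kernel is spanned by a vector $A$ without zero entries. By changing the signs of some $x_k$, we make $A$ positive. Then $A(x^j-y^j)=0$ for all $j\le2s$, and both signs occur among the $x_k$.

For the other $s-1$ arms, choose $0<t_1<\cdots<t_{s+1}<1$, and let $c_i=1/\prod_{l\ne i}(t_i-t_l)$. The sum $\sum_ic_it_i^j$ is $0$ for $j<s$ and $1$ for $j=s$. The ratio $-c_3/c_2$ tends to $0$ as $t_1\uparrow t_2$ and to $\infty$ as $t_4\downarrow t_3$. We may therefore choose the points so that $c_2+c_3=0$.

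The signed measure $\sum_ic_i\delta_{t_i}$ now has mass zero on $\{t_2,t_3\}$, and mass zero on the remaining $s-1$ points. In each of these two groups, list the points of positive mass first and sum by parts. This gives
\[
\sum_ic_i\delta_{t_i}=\sum_{k=s+1}^{p}B_k(\delta_{u_k}-\delta_{v_k}),\qquad B_k>0,
\]
where the $u_k$ are distinct and the $v_k$ are distinct. Put $x_k=\sqrt{u_k}$ and $y_k=-\sqrt{v_k}$. These are $p-1$ distinct points of $(-1,1)$. The maxima of $x$ and $y$ are attained among arms $0,\ldots,s$, at arms where $x_k$ has opposite signs, so $x$ and $y$ conflict.

Choose $B_0,\ldots,B_s$ to cancel the $s$ odd moments of order at most $p$, and add a multiple of $A$ to make them positive. This does not affect the even moments. So \eqref{eq:gadget} holds, and $B(x^{2s}-y^{2s})=1$.

Now suppose \eqref{eq:dep}. Multiply it by $z^2$, subtract the equation at $y_k$ from that at $x_k$, and sum over $k$. Only the coefficient of $z^{p-1}$ in $g$ survives, so this coefficient is zero. But $g$ vanishes at the $p-1$ points of the arms $k>s$, and hence $g=0$. Then $f$ has $2s+2$ roots, so $f=0$. This completes the system of two boxes.

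The solutions of \eqref{eq:gadget} are invariant under common translations and dilations of $x$ and $y$. Since $x_0\ne y_0$, the two Jacobian columns of arm $0$ are combinations of the others. The rank is therefore unchanged when arm $0$ is held fixed.

Take $\lfloor M/2\rfloor$ copies of the system that share arm $0$ and no other arm. If $M$ is odd, add one more copy of box $A$ in the same way. This uses $1+\lceil Mp/2\rceil\le K$ arms. Give any remaining arms probability zero and the values $(x_0,y_0)$, and normalise the rows. The resulting vectors conflict, and their first $p$ moments agree in all $M$ boxes. With arm $0$ fixed, the Jacobian is block diagonal and has full row rank. By the implicit function theorem, every nearby $q$ has a nearby solution. Conflict is an open condition, so $\gamma(q)\ge2(p+1)=2r$ for all such $q$.

{\em Proof of part 3:} Let $q$ be generic with positive entries. Solve \eqref{eq:odd} with $x$ supported on $n=M(s-1)+1$ arms, and scale $x$ so that one coordinate is $1$. Let $t$ be the number of distinct non-zero values of $|x_k|$. Then $h(x)\le t-1$, and the matrix of odd powers in \eqref{eq:odd} has rank $\min(t,s-1)$. By \eqref{eq:count}, $M\min(t,s-1)\le t-1$, which forces $t=n$. Both signs occur in $x$, because $qx=0$. Thus $x$ and $-x$ have unique and different best arms. A multiple of $x$ with smallest gap $\Delta$ has $D^\star=O(\Delta^{2s-1})$, and Theorem~\ref{thm:alg} applies. \hfill$\blacksquare$

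\section{Proof of Theorem~\ref{thm:ach}}

Every pair in the definition of $D_\eps$ has $\|\mu-\lambda\|\ge\eps/2$. The bounds on $\gamma$ therefore follow from the two inequalities and Theorem~\ref{thm:alg}.

{\em Proof of part 1:} Let $\xi=|\mu_k-\lambda_k|=\|\mu-\lambda\|>0$, and let $m$ be the box that contains arm $k$. The arms of this box have at most $2s$ means in the two instances. So some open interval of length $\xi/(2s)$ between $\mu_k$ and $\lambda_k$ contains none of them. Let $f$ rise smoothly from $0$ to $1$ on that interval and be constant on either side, with $|f|_{2s-1}=O(\xi^{-(2s-1)})$. Then $(qf(\mu)-qf(\lambda))_m$ is the difference between the probabilities of two distinct subsets, so its absolute value is at least $c$. Interpolating $f$ at these means bounds it by $C\xi^{-(2s-1)}D(\mu,\lambda)$.

{\em Proof of part 2:} For $M=1$, part 1 covers almost every $q$. Let $M\ge2$, and let $q$ be generic.

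A {\em configuration} on a set $S$ of arms is a pair $(\mu,\lambda)$ of vectors in $[-1,1]^S$. We call their coordinates its {\em points}. Its {\em signal} is the linear map from polynomials to $\R^M$ given by
\[
\sigma(f)=\sum_{k\in S}q_k\big(f(\mu_k)-f(\lambda_k)\big).
\]
If $\mu_k\ne\lambda_k$ for some $k$, then $\sigma\ne0$. To see this, take $f=1$ at $\mu_k$ and $f=0$ at all the other point values. Then $\sigma(f)$ is a non-trivial integer combination of columns of a generic matrix.

Put $\|\sigma\|=\max_{j\le2K-1}\|\sigma(z^j)\|$. By \eqref{eq:smooth},
\begin{equation}\label{eq:tight}
\|\sigma(z^j)\|\le C_j\|\sigma\|\quad\text{for all }j.
\end{equation}
Hence any sequence of multiples of signals that is bounded in norm has a subsequence that converges on every polynomial. The limit also satisfies \eqref{eq:tight}.

A {\em limit signal} on $S$ is a non-zero limit $\sigma=\lim\sigma_n/w_n$, where $w_n>0$ and the $\sigma_n$ are the signals of configurations that converge to some $(\mu,\lambda)$. We distinguish three types:
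\begin{itemize}
\item type I, if $\mu\ne\lambda$;
\item type II, if $\mu=\lambda$ and this vector is not constant;
\item type III, if all points converge to a single number $b$.
\end{itemize}
The {\em order} of $\sigma$ is the least $\ell$ with $\sigma(z^\ell)\ne0$, and its {\em leading vector} is $y=\sigma(z^\ell)$. Call a pair $(j,y)$ with $y\neq0$ {\em admissible for $S$} if
\begin{equation}\label{eq:adm}
I([y];q_S)\ge Mj-2|S|+1.
\end{equation}
The left side is at most $M-1$, so admissibility implies
\begin{equation}\label{eq:order}
M(j-1)\le2|S|-2.
\end{equation}

The following lemma says that a signal can have high order only if its direction carries much information about $q$.

\begin{lemma}\label{lem:key}
Let $q$ be generic, and let $\sigma$ be a limit signal on $S$ with order $\ell$ and leading vector $y$. Then $(\ell,y)$ is admissible for $S$. If $\sigma$ has type III, then moreover
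\begin{equation}\label{eq:diff}
\sigma(f)=\sum_{j=1}^{o}y_j\frac{f^{(j)}(b)}{j!}
\end{equation}
for some $o\ge1$, where $y_o\ne0$ and $(o,y_o)$ is admissible for $S$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|S|$, for all generic matrices at once. Type II does not occur when $|S|=1$, and only that type uses the induction hypothesis. Steps 1 and 2 show that, for types I and II,
\begin{equation}\label{eq:cond}
h([y]\,|\,q_S)\le2|S|-2-M(\ell-1).
\end{equation}
Step 3 deduces admissibility, and Step 4 treats type III.

{\em Step 1: type I.} Here $\sigma$ is a multiple of the signal of $(\mu,\lambda)$. Deleting the arms with $\mu_k=\lambda_k$ only strengthens \eqref{eq:cond}, so assume that there are none. Write $n=|S|$, $p=\ell-1$ and $e=h([y]\,|\,q_S)$.

Apply to all points an affine map whose two coefficients are algebraically independent over $\Q(q,\mu,\lambda)$. This preserves $\ell$ and $[y]$. The points may leave $[-1,1]$, which does not matter in this step. The new points, still written $(\mu,\lambda)$, satisfy $h(\mu,\lambda\,|\,q_S,[y])\ge2$, and together with $q_S$ they determine $[y]$. Let $\rho$ be the rank of the $n\times p$ matrix $(\mu_k^j-\lambda_k^j)$, which $q_S$ annihilates. By \eqref{eq:count},
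\begin{equation}\label{eq:e}
e+2\le h(\mu,\lambda\,|\,q_S)\le h(\mu,\lambda)-M\rho.
\end{equation}
If $\rho=p$, this gives \eqref{eq:cond}, because $h(\mu,\lambda)\le2n$.

Suppose that $\rho<p$. Let $U$ be the space of real polynomials $P$ of degree at most $p$ with $P(\mu)=P(\lambda)$. Its dimension is $p+1-\rho\ge2$. We use the polynomial form of L\"uroth's theorem \cite[Ch.~1]{schinzel}: a field between $\R$ and $\R(z)$ that contains a non-constant polynomial equals $\R(\varphi)$ for some polynomial $\varphi$, and its polynomials are those in $\R[\varphi]$.

Apply this to $\R(U)$. Take $\varphi$ monic of degree $d$ with $\varphi(0)=0$, and put $l=\lfloor p/d\rfloor\ge1$. Then $U$ lies in the span of $1,\varphi,\ldots,\varphi^l$, with codimension $\rho'=\rho-(p-l)$. Choose $\rho'$ arms whose equations $P(\mu_k)=P(\lambda_k)$ cut $U$ out of this span. Let $F$ be the field generated over $\Q$ by their points and the coefficients of $\varphi$. Its transcendence degree is at most $2\rho'+d-1$, and $U$ has a basis $u=(u_1,u_2,\ldots)$ in $F[z]$.

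Since $\varphi\in\R(U)$, there are polynomials $R_1,R_2$ with
\[
\varphi\,R_2(u)=R_1(u),\qquad R_2(u)\ne0.
\]
The identity is a linear system over $F$ in the coefficients of $R_1$ and $R_2$, so these may be taken in $F$. Evaluate it at $\mu_k$ and $\lambda_k$, where $u$ takes equal values. Either both points are roots of $R_2(u)$, and are thus algebraic over $F$, or $\varphi(\mu_k)=\varphi(\lambda_k)$. In both cases the arm adds at most $1$ to the transcendence degree over $F$.

If $d=1$, the second case cannot occur. Then $h(\mu,\lambda)\le2\rho'=2\rho\le M\rho$, which contradicts \eqref{eq:e}. So $d\ge2$, and \eqref{eq:e} gives
\begin{align*}
e&\le n+2\rho'+d-3-M\rho\\
&\le n+d-3-M(p-l).
\end{align*}
Since $e\ge0$, we may double this bound:
\[
e\le2e\le2n-2-Mp-\big[M(p-2l)-2(d-2)\big].
\]
The bracket is non-negative, as $M\ge2$ and $p-2l\ge(d-2)l\ge d-2$. This proves \eqref{eq:cond}.

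{\em Step 2: type II.} Group the arms into clusters $S_a$ according to their distinct limits $b_a$. Each cluster is a proper subset of $S$. Let $\sigma_n^a$ be the signal of cluster $a$, and put $w_n'=\max_a\|\sigma_n^a\|$. Along a subsequence, each $\sigma_n^a/w_n'$ converges to some $\sigma^a$, and these limits are not all zero. By induction, every non-zero $\sigma^a$ has the form \eqref{eq:diff} at $b_a$. Derivatives at distinct points are linearly independent on polynomials, so $\sum_a\sigma^a\ne0$. Hence $\sigma$ is a multiple of this sum, and we may take it to be equal to the sum. By \eqref{eq:tight}, we also have along the subsequence
\begin{equation}\label{eq:nocancel}
\liminf_n\frac{\|\sigma_n\|}{\max_a\|\sigma_n^a\|}>0.
\end{equation}

Let $a=1,\ldots,v$ index the non-zero $\sigma^a$. Write $y_{a,j}$, $j\le o_a$, for their coefficients in \eqref{eq:diff}, and put $T=\sum_{a\le v}o_a$. Translate the variable so that $b_1=0$, which changes neither $\ell$ nor $y$. For large $\zeta$, the binomial series gives
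\[
\sum_{j\ge1}\frac{\sigma(z^j)}{j\zeta^j}
=\sum_{a=1}^v\sum_{j=1}^{o_a}\frac{y_{a,j}}{j(\zeta-b_a)^j}
=\frac{R(\zeta)}{\prod_{a\le v}(\zeta-b_a)^{o_a}},
\]
where $R$ is a polynomial with values in $\R^M$. The left side shows that $R$ has degree $T-\ell$ and leading coefficient $y/\ell$. The middle shows that $R(b_a)$ is a non-zero multiple of $y_{a,o_a}$.

Let $E$ consist of $b_2,\ldots,b_v$ and the ratios of the $M(T-\ell+1)$ scalar coefficients of $R$. Then
\[
h(E)\le v-2+M(T-\ell+1),
\]
and $E$ determines $[y]$ and every $[y_{a,o_a}]$. The blocks $q_{S_a}$ are algebraically independent of one another. By subadditivity of $h(\,\cdot\,|E)$ and the induction hypothesis,
\[
I(E;q_S)\ge\sum_{a=1}^vI([y_{a,o_a}];q_{S_a})\ge MT-2|S|+v.
\]
Subtracting the two bounds gives
\[
h([y]\,|\,q_S)\le h(E)-I(E;q_S)\le2|S|-2-M(\ell-1),
\]
which is \eqref{eq:cond}.

{\em Step 3: from \eqref{eq:cond} to \eqref{eq:adm}.} Let $G$ be an $M\times M$ matrix whose entries are algebraically independent over $\Q(q,y)$. Then $Gq$ is generic. The same configurations give the limit signal $G\sigma$ for $Gq$, with the same type and order and with leading vector $Gy$. Since $h([Gy])=M-1$, inequality \eqref{eq:cond} for $Gq$ yields
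\[
I([Gy];Gq_S)\ge M\ell-2|S|+1.
\]
On the other hand,
\begin{align*}
h(q_S\,|\,[y])&=h(q_S\,|\,[y],G)=h(Gq_S\,|\,[Gy],G)\\
&\le h(Gq_S\,|\,[Gy]).
\end{align*}
As $h(q_S)=h(Gq_S)$, we get $I([y];q_S)\ge I([Gy];Gq_S)$. So $(\ell,y)$ is admissible for types I and II.

{\em Step 4: type III.} Write the $n$th configuration as the image, under $z\mapsto b_n+L_nz$, of a configuration whose smallest point is $0$ and whose largest point is $1$. If $\tilde\sigma_n$ is the signal of the latter, then
\begin{equation}\label{eq:scale}
\sigma_n\big((z-b_n)^j\big)=L_n^j\,\tilde\sigma_n(z^j).
\end{equation}
Here $b_n\to b$ and $L_n\to0$. Along a subsequence, the rescaled configurations converge, and $\tilde\sigma_n/\|\tilde\sigma_n\|$ tends to a limit signal on $S$ of type I or II. Its order $\tilde\ell$ and leading vector $\tilde y$ are admissible by Step 3. By \eqref{eq:scale},
\[
y_j:=\sigma\big((z-b)^j\big)=\lim_n\frac{L_n^j\|\tilde\sigma_n\|}{w_n}\cdot\frac{\tilde\sigma_n(z^j)}{\|\tilde\sigma_n\|}.
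\]
For $j=\tilde\ell$ the second factor tends to $\tilde y\ne0$, so the first has a finite limit. Hence $y_{\tilde\ell}$ is a multiple of $\tilde y$, and $y_j=0$ for $j>\tilde\ell$. This gives \eqref{eq:diff}.

Every pair $(j,y_j)$ with $y_j\ne0$ is admissible. For $j=\tilde\ell$ this holds because $[y_j]=[\tilde y]$. For $j<\tilde\ell$, the right side of \eqref{eq:adm} is negative by \eqref{eq:order} applied to $\tilde\ell$. Both $(\ell,y)$ and $(o,y_o)$ are among these pairs.
\end{IEEEproof}

By Lemma~\ref{lem:key} and \eqref{eq:order}, every limit signal has order at most $1+\lfloor(2K-2)/M\rfloor=r$. It follows that all signals satisfy
\begin{equation}\label{eq:dom}
\|\sigma\|\le C\max_{j\le r}\|\sigma(z^j)\|.
\end{equation}
Otherwise, some sequence $\sigma_n/\|\sigma_n\|$ would converge to a limit signal of order greater than $r$.

We now prove $\|\sigma\|\ge c\|\mu-\lambda\|^r$ by induction on $|S|$. The case $|S|=K$ is \eqref{eq:main}. Suppose that the bound fails on $S$. Then there are configurations with $\xi_n=\|\mu^{(n)}-\lambda^{(n)}\|>0$ and $\|\sigma_n\|=o(\xi_n^r)$.

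Rescale them as in \eqref{eq:scale}, now with $0<L_n\le2$, and put $\tilde\xi_n=\xi_n/L_n\le1$. For $j\le r$ we have $\|\tilde\sigma_n(z^j)\|=O(L_n^{-r}\|\sigma_n\|)$. So \eqref{eq:dom} gives
\[
\|\tilde\sigma_n\|=o(\tilde\xi_n^{\,r}).
\]
Pass to a subsequence along which the rescaled configurations converge. The limit has signal zero, so it has $\mu=\lambda$. It also contains the points $0$ and $1$. This is impossible if $|S|=1$. If $|S|>1$, we are in the situation of Step 2. The induction hypothesis, applied to the cluster that contains an arm with displacement $\tilde\xi_n$, gives $\max_a\|\tilde\sigma_n^a\|\ge c\,\tilde\xi_n^{\,r}$. Together with \eqref{eq:nocancel}, this contradicts the last display. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:unc}}

Let $P_i(z)=\prod_{k\ne i}(z-\mu_k)$, so that $P_1(\mu_1)=V$.

{\em Proof of part 1:} The means are distinct. Put $g_k=V/P_k(\mu_k)$. The sum $\sum_kg_kf(\mu_k)$ is $V$ times the divided difference of $f$ at the $K$ means. Therefore $g_1=1$, $\sum_kg_k=0$, and
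\begin{equation}\label{eq:dd}
\Big|\sum_kg_k\mu_k^j\Big|\le CV,\qquad j\le2K-1.
\end{equation}
For $k\ge3$,
\[
|g_k|=\prod_{j\ne1,k}\frac{\Delta_j}{|\Delta_j-\Delta_k|}\le\frac{8\Delta_2}{\Delta_k}.
\]
Indeed, the factor with $j=2$ is at most $2\Delta_2/\Delta_k$. Those with $3\le j<k$ are at most $1$. Those with $j>k$ have product at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. By the assumptions on the gaps, $\sum_{k\ge3}|g_k|\le\eta$.

Obtain $\lambda$ from $\mu$ by exchanging the first two coordinates. With $a_m=q_{m,1}-q_{m,2}$, define
\begin{gather*}
q'_{m,1}=q_{m,1}+a_m\sum_{k\ge3}g_k,\qquad q'_{m,2}=q_{m,2},\\
q'_{m,k}=q_{m,k}-a_mg_k\quad(k\ge3).
\end{gather*}
The rows of $q'$ sum to $1$ and no entry has moved by more than $\eta$, so $q'\in\cQ$. Using $g_2=-1-\sum_{k\ge3}g_k$, we find that for every $f$,
\[
\big(qf(\mu)-q'f(\lambda)\big)_m=a_m\sum_kg_kf(\mu_k).
\]
By \eqref{eq:dd}, the two instances are at moment distance at most $CV$. Arm $2$ is best under $\lambda$, so $D^\star\le CV$.

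Now take $\Delta_2=2\eps$, with equality in the assumptions on the other gaps. The two instances have no $\eps$-optimal arm in common, and $V=O(\eps^{K-1})$. Theorem~\ref{thm:alg} gives $\gamma(\cQ)\ge2K-2$.

{\em Proof of part 2:} Let $D$ be the moment distance between $(q,\mu)$ and $(q',\lambda)$, and let $L$ be the left inverse of $q'$ given by stability. For any $f$,
\[
f(\lambda)-f(\mu)=(Lq-I)f(\mu)+L\big(q'f(\lambda)-qf(\mu)\big).
\]
So if $f$ is a polynomial of degree less than $K$ whose coefficients are at most $\beta$ in absolute value, then
\begin{equation}\label{eq:contr}
\|f(\lambda)-f(\mu)\|\le\tfrac13\|f(\mu)\|+C\beta D.
\end{equation}
For $f=P_1$ and $f=P_2$ we have $\|f(\mu)\|\le V$, and the last term is at most $C_1D$ for a constant $C_1$.

Suppose that $C_1D<V/6$. Then \eqref{eq:contr} gives
\[
P_1(\lambda_1)>\frac V2,\quad|P_2(\lambda_1)|<\frac V2,\quad|P_1(\lambda_k)|<\frac V2\ \ (k\ge2).
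\]
On $(-\infty,\mu_2]$ we have $|P_2|\ge|P_1|$, so the first two inequalities force $\lambda_1>\mu_2$. On $[\mu_2,\infty)$ the polynomial $P_1$ increases, so the first and third force $\lambda_k<\lambda_1$ for all $k\ge2$. Thus arm $1$ is the unique best arm under $\lambda$. This proves that $D^\star\ge V/(6C_1)$.

It remains to bound $D_\eps$, where ties in $\mu$ are allowed. Let $\eps\le1$, and suppose that $C_1D<\kappa\eps^{K-1}/6$ for a small constant $\kappa$. If $V\ge\kappa\eps^{K-1}$, the two instances have the same unique best arm, by the argument above.

If $V<\kappa\eps^{K-1}$, then \eqref{eq:contr} shows that $|P_1|\le2\kappa\eps^{K-1}$ at all $2K$ means. Fix $k$. Choose a smooth $f$ with values in $[0,1]$ that equals $1$ at $\mu_k$, vanishes at distance $\eps/2$ or more from $\mu_k$, and has $|f|_i=O(\eps^{-i})$ for $i<K$. Let $\hat f$ interpolate $f$ at $\mu_2,\ldots,\mu_K$. Its coefficients are $O(\eps^{-(K-2)})$, and \eqref{eq:rem} gives $|f-\hat f|\le C\kappa$ at all $2K$ means. Applying \eqref{eq:contr} to $\hat f$ yields
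\[
|f(\lambda_k)-1|\le\tfrac13+C\kappa<1
\]
when $\kappa$ is small enough. Hence $|\lambda_k-\mu_k|<\eps/2$ for every $k$.

In both cases, every best arm under $\lambda$ is $\eps$-optimal under $\mu$. So $D_\eps\ge c\,\eps^{K-1}$, and Theorem~\ref{thm:alg} gives $\gamma(\cQ)\le2K-2$. \hfill$\blacksquare$

\end{document}
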